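# Conformal Spherical Coordinates from Persistent Cohomology by Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular coordinates are computed from a harmonic cocycle by linear algebra, and weights correct them for uneven sampling. Spherical coordinates have instead been computed by nonconvex optimization and corrected by subsampling, because no linear counterpart appeared to be available. We show that there is one. The least-squares problem for the harmonic 2-cocycle also produces a connection on the edges of the Vietoris–Rips complex, and the ratio of the two lowest eigenvectors of its magnetic Laplacian is a map to $S^2$. For data near a smooth surface diffeomorphic to a sphere, we prove that this map is unique up to rotation, represents the chosen class, and converges uniformly to a canonical conformal diffeomorphism. The error is $O(r^{1/3})$ for every finite set within Hausdorff distance $r$ of the surface, however its points are distributed. The same construction recovers holomorphic embeddings into projective space for oriented surfaces of every genus.

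## 1 Introduction

Topological coordinates convert a persistent cohomology class into a map from the data to a model space. Classes of degree one give maps to the circle [3], and classes of degree two give maps to the sphere [14] or to complex projective space [13]. A class prescribes only homotopical information, so each construction also needs a rule for selecting a map. In degree one the rule is a least-squares problem. Its solution is unique up to rotation, and weights can be inserted to compensate for the sampling density [12].

In degree two, Schonsheck and Schonsheck [14] select a map by minimizing a nonconvex area energy. Nordwald, García-Redondo and Monod [11] show experimentally that uneven sampling distorts the result. They argue that weighting cannot be carried over from the circle, since sphere-valued maps have no linear description through harmonic cocycles. They therefore average coordinates computed on many subsamples, and note that this procedure has no analytical guarantee. This raises a question. *Can a spherical coordinate be obtained from the harmonic 2-cocycle by linear algebra after all, and if so, which map does it recover?*

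In this paper, we answer both parts. The harmonic representative of an integer cocycle $\alpha$ has the form $\alpha+\delta f$. In degree one, $e^{2\pi if}$ is defined on vertices and is the circular coordinate. In degree two, it is defined on edges and is a discrete connection. We take the ratio of the two lowest eigenvectors of its Laplacian. On a surface, harmonicity makes the curvature of the connection nearly constant, and the ground states of a connection of constant positive curvature are its holomorphic sections. The ratio therefore approximates the uniformizing map.

**Contributions.** First, we give a construction that uses one weighted least-squares problem and one Hermitian eigenproblem. It needs no initialization, Möbius centering or alignment.

Second, we prove a density-robustness guarantee with no distributional assumption (Theorem 4.9). Let $\mathcal M\subset\mathbb R^N$ be a smooth surface diffeomorphic to $S^2$, and write $\bar x$ for the point of $\mathcal M$ nearest to $x$. There is a conformal diffeomorphism $\Psi_{\mathcal M}:\mathcal M\to S^2$ with the following property. For small $r$ and every finite set $X$ within Hausdorff distance $r$ of $\mathcal M$, the coordinate $\Phi$ computed at scale $r^{1/3}$ satisfies
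$$
\min_{R\in O(3)}\ \max_{x\in X}\ |\Phi(x)-R\,\Psi_{\mathcal M}(\bar x)|\le C_{\mathcal M}\,r^{1/3}.
$$
The weights come from a linear program built from the pairwise distances. For $n$ independent samples from a positive Lipschitz density, the acceptance probabilities of [11] can serve as weights, and the error is $O(n^{-1/4}\log^{3/8}n)$. To our knowledge, these are the first error bounds for spherical coordinates from persistent cohomology.

Third, using more eigenvectors gives projective coordinates. They approximate holomorphic embeddings uniformly on oriented surfaces of any genus, and in mean square on projective Kähler manifolds with vanishing first Betti number (Theorem 4.8).

**Outline.** Section 2 recalls earlier constructions and the facts we need about line bundles. Section 3 defines the coordinates and the weights. Section 4 proves convergence, and Section 5 discusses limitations.

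## 2 Background

We first describe the closest work on topological coordinates and discrete Laplacians, and then the smooth theory that identifies our limit.

### 2.1 Topological Coordinates

For a finite set $X\subset\mathbb R^N$, the Vietoris–Rips complex $K=\mathrm{VR}_\varepsilon(X)$ consists of the subsets of diameter at most $\varepsilon$. We write $y\sim x$ if $|x-y|\le\varepsilon$, allowing $y=x$. Cochains are alternating functions on tuples spanning a simplex, and $\delta$ is the coboundary. As in [11, 14], the input is a cocycle $\alpha\in Z^2(K;\mathbb Z)$ obtained from persistent cohomology. A map $|K|\to\mathbb{CP}^k$ *represents* $[\alpha]$ if it pulls $c_1(\mathcal O(1))$ back to $[\alpha]$. We identify $\mathbb{CP}^1$ with $S^2\subset\mathbb C\times\mathbb R$ by
$$
[z_0:z_1]\longmapsto\frac{(2\bar z_0z_1,\ |z_0|^2-|z_1|^2)}{|z_0|^2+|z_1|^2},\tag{1}
$$
so that $U(2)$ acts by rotations.

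**Earlier constructions.** Perea [13] already uses the harmonic representative of $\alpha$, to smooth the transition functions of a line bundle. His map is built from a partition of unity, and its dimension is then reduced by a projective version of principal component analysis. Xiao and Perea [19] construct maps to general Eilenberg–MacLane spaces. Knöppel and Pinkall [7] develop discrete line bundles with prescribed curvature and their Dirichlet energies. Eigenvectors of a measured connection are used to compare viewing directions in [16], and an iterative conformal parametrization of point clouds appears in [2].

**Earlier convergence results.** Graph connection Laplacians converge spectrally when parallel transport is given or is estimated from tangent spaces [1, 15]. Here the connection must be recovered from an integer cocycle. Lee and Maggs [8] prove consistency of inner products on Vietoris–Rips cochains, and of harmonic smoothing in degree one. Our Lemma 4.1 is a deterministic counterpart of their estimates. To pass back from cochains to forms we use Whitney's formula, as in discrete Hodge theory on triangulations and covers [4, 10].

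### 2.2 Line Bundles and Their Ground States

Throughout, $\mathcal M\subset\mathbb R^N$ is a closed connected smooth submanifold of dimension $m\ge2$ with volume measure $\mu$. Fix $a\in H^2(\mathcal M;\mathbb Z)$, a Hermitian line bundle $L$ with $c_1(L)=a$, and the harmonic 2-form $\omega$ representing $a$.

A unitary connection is *harmonic* if in local unit frames it has the form $\nabla=d-2\pi iA$ with $dA=\omega$. Such connections exist. Up to gauge transformations they are all of the form $\nabla^0-2\pi ib$, with $b$ in a fixed compact set of harmonic 1-forms. In particular, there is only one when $H^1(\mathcal M;\mathbb R)=0$.

Let $\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $\Delta=\nabla^*\nabla$. They depend continuously on $b$. By elliptic regularity, unit eigensections with bounded eigenvalue are bounded in $C^3$, uniformly in $b$. The following result is classical; see [6, 18].

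**Theorem 2.1 (Ground states are holomorphic).** *Suppose that one of the following holds.*

1. *$\mathcal M$ is an oriented surface of genus $g$, the bundle $L$ has degree $\ell\ge2g+1$, and $k=\ell-g$.*
2. *The metric of $\mathcal M$ is Kähler, $H^1(\mathcal M;\mathbb R)=0$, and $a$ is the Chern class of a very ample line bundle whose space of holomorphic sections has dimension $k+1$.*

*Then every harmonic connection has $\lambda_0=\dots=\lambda_k<\lambda_{k+1}$. Any orthonormal basis of the lowest eigenspace defines a holomorphic embedding*
$$
\Psi=[S_0:\dots:S_k]:\mathcal M\to\mathbb{CP}^k,\qquad \Psi^*c_1(\mathcal O(1))=a.
$$

*Proof.* In the first case, the $(0,1)$-part of $\nabla$ is a holomorphic structure. With subscripts referring to an oriented orthonormal frame, integration by parts gives
$$
\int|\nabla S|^2=\int|\nabla_1S+i\nabla_2S|^2+\frac{2\pi\ell}{\mu(\mathcal M)}\int|S|^2 .
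$$
By Riemann–Roch, the holomorphic sections form a space of dimension $\ell-g+1$ and define an embedding. The identity shows that they are the lowest eigenspace.

In the second case, the $\partial\bar\partial$-lemma gives a Hermitian metric whose Chern connection is harmonic. A harmonic $(1,1)$-form has constant trace, so the Bochner–Kodaira identity reads $\Delta=2\bar\partial^*\bar\partial+\mathrm{const}$. ∎

For $g=0$ and $\ell=1$, this gives a conformal diffeomorphism $\Psi_{\mathcal M}:\mathcal M\to S^2$. The metric and orientation determine it up to rotation, and reversing the orientation composes it with a reflection. Its conformal factor is therefore invariant under isometries of $\mathcal M$. When $\mathcal M$ is the unit sphere, $\Psi_{\mathcal M}$ is an isometry.

## 3 Spectral Spherical and Projective Coordinates

This section defines the coordinates for arbitrary positive weights $w_x$, $x\in X$, and then gives two ways to choose the weights.

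### 3.1 The Construction

**Smoothing.** Choose $f\in C^1(K;\mathbb R)$ so that $h=\alpha+\delta f$ minimizes
$$
\sum_{\{x,y,z\}\in K}w_xw_yw_z\,h(x,y,z)^2.\tag{2}
$$

**Diagonalizing.** For $u:X\to\mathbb C$, set
$$
D_fu(x,y)=e^{-2\pi if(x,y)}u(y)-u(x),\qquad \Delta_fu(x)=-\sum_{y\sim x}w_y\,D_fu(x,y).
$$
The magnetic Laplacian $\Delta_f$ is self-adjoint and nonnegative for the inner product $\sum_xw_xu(x)\overline{v(x)}$. Let $u_0,u_1,\dots$ be orthonormal eigenvectors with eigenvalues $\hat\lambda_0\le\hat\lambda_1\le\cdots$.

**Definition 3.1 (Spectral coordinate).** The *spectral coordinate* of $\alpha$ is
$$
\Phi(x)=[u_0(x):\dots:u_k(x)]\in\mathbb{CP}^k,
$$
defined wherever these values are not all zero. For $k=1$ it takes values in $S^2$.

Once $\alpha$ is known, only the 2-skeleton is used. Multiplying all weights by a constant does not change $\Phi$.

**Proposition 3.2 (Uniqueness up to rotation).** *If $H^1(K;\mathbb R)=0$ and $\hat\lambda_k<\hat\lambda_{k+1}$, then $K$, $w$ and $[\alpha]$ determine $\Phi$ up to $U(k+1)$.*

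*Proof.* Let $\alpha'=\alpha+\delta c$ with $c$ integral, and let $f'$ be a minimizer for $\alpha'$. The minimizing cocycle $h$ is unique, so $f'+c-f$ is a cocycle, and hence equals some $\delta\phi$. Multiplication by $e^{2\pi i\phi}$ intertwines $\Delta_f$ and $\Delta_{f'}$, and leaves homogeneous coordinates unchanged. The only remaining choice is an orthonormal basis of a fixed space. ∎

For $k=1$, orthonormality and (1) give $\sum_xw_x(|u_0(x)|^2+|u_1(x)|^2)\Phi(x)=0$. A weighted Möbius centering thus holds automatically.

The construction makes sense on any weighted complex. On the boundary of a tetrahedron with unit weights, a generator has $h=1/4$ on each positively oriented face. Write $\Delta_f=3-U$. The two faces at an edge contribute opposite phases to $U^2$, so $U^2=3$. The projection onto the lowest eigenspace is $(1+U/\sqrt3)/2$, and $\Phi$ sends the vertices to a regular tetrahedron.

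### 3.2 Weighting: Balancing the Sample

The weights should approximate volume at a scale finer than $\varepsilon$. Balls $B(x,r)$ and the Hausdorff distance $d_H$ are Euclidean.

**Definition 3.3 (Balanced weights).** Let $0<\varepsilon\le\eta<1$. The pair $(X,w)$ is *$\eta$-balanced at scale $\varepsilon$* if, after a common rescaling of the weights, there are measurable functions $\chi_x\ge0$ on $\mathcal M$ with
$$
\sum_x\chi_x=1,\qquad \chi_x=0\text{ outside }B(x,\eta\varepsilon),\qquad\Big|w_x-\int\chi_x\,d\mu\Big|\le\eta w_x.
$$

**Proposition 3.4 (Weights for arbitrary samples).** *Let $\varepsilon$ be small and $d_H(X,\mathcal M)\le\varepsilon^3$. Put $\Lambda(p,q)=(1-|p-q|/\varepsilon^2)_+$, and let $w$ solve the linear program*
$$
\text{minimize }\ \max_{x\in X}\Big|\sum_y\Lambda(x,y)w_y-1\Big|\quad\text{subject to }\ w_y\ge\varepsilon/\#X .\tag{3}
$$
*Then $(X,w)$ is $C\varepsilon$-balanced at scale $\varepsilon$, where $C$ depends only on $\mathcal M$.*

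*Proof.* Moving an argument of $\Lambda$ by $\varepsilon^3$ changes its value by at most $\varepsilon$, and changes nothing if the arguments are more than $2\varepsilon^2$ apart. Hence $\int\Lambda(x,\cdot)\,d\mu=Z(1+O(\varepsilon))$ for $x\in X$, where $Z\asymp\varepsilon^{2m}$ is the corresponding integral in $\mathbb R^m$. Let $\mathcal V_y\subset\mathcal M$ be the Voronoi cells of $X$, with ties broken arbitrarily. For the same reason, the feasible weights $\mu(\mathcal V_y)/Z+\varepsilon/\#X$ have objective value $O(\varepsilon)$.

For the optimal weights, $Q=\sum_yw_y\Lambda(\cdot,y)$ is therefore $1+O(\varepsilon)$ on $X$. It follows that each ball $B(x,\varepsilon^2/2)$, $x\in X$, has weight at most 3. By packing, every ball of radius $2\varepsilon^2$ has bounded weight, and so $Q=1+O(\varepsilon)$ on $\mathcal M$ as well. Take $\chi_x=w_x\Lambda(x,\cdot)/Q$, whose integral is $Zw_x(1+O(\varepsilon))$. ∎

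For random samples, the counting estimator used in [11] suffices. Put $r_n=n^{-1/2}\log^{3/4}n$ if $m=2$, and $r_n=(\log n/n)^{1/m}$ otherwise.

**Proposition 3.5 (Weights for random samples).** *Let $X$ consist of $n$ independent samples from a positive Lipschitz density $\rho$ on $\mathcal M$, and let $w_x=1/\#(X\cap B(x,\varepsilon))$. If $\varepsilon+r_n/\varepsilon$ is small, then with probability at least $1-Cn^{-2}$ the pair $(X,w)$ is $C(\varepsilon+r_n/\varepsilon)$-balanced at scale $\varepsilon$. Here $C$ depends on $\mathcal M$ and $\rho$.*

*Proof.* By [5, Theorem 2], with this probability there is a map $T:\mathcal M\to X$ that moves points by at most $Cr_n$ and pushes $\rho\mu$ to the empirical measure. Let $\chi_x$ be the indicator of $T^{-1}(x)$. Its integral is $(1+O(r_n))/(n\rho(x))$. The number $\#(X\cap B(x,\varepsilon))/n$ lies between the $\rho\mu$-measures of the balls $B(x,\varepsilon\pm Cr_n)$. It therefore equals a constant times $\varepsilon^m\rho(x)(1+O(\varepsilon+r_n/\varepsilon))$. ∎

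## 4 Convergence

We first show that (2) recovers a harmonic connection, then that the eigenvectors recover its eigensections, and finally deduce convergence of the coordinates.

### 4.1 Setup and Quadrature

Let $(X,w)$ be $\eta$-balanced at scale $\varepsilon$, with the weights normalized as in Definition 3.3. We assume that $\eta$ is sufficiently small. This threshold and all constants depend only on $\mathcal M$, $a$ and $k$. A ball of radius comparable to $\varepsilon$, centered on $\mathcal M$ or $X$, has weight comparable to $\varepsilon^m$.

Take a smooth radial bump about each $x$, equal to one on $B(x,\varepsilon/20)$ and zero outside $B(x,\varepsilon/10)$. Multiplying by $w_x$ and normalizing gives a partition of unity $\{\psi_x\}$ on $\mathcal M$ with
$$
\psi_x+\varepsilon|\nabla\psi_x|+\varepsilon^2|\nabla^2\psi_x|\le C\varepsilon^{-m}w_x.\tag{4}
$$

Let $\iota:|K|\to\mathcal M$ be the affine map of $|K|$ into $\mathbb R^N$, followed by nearest-point projection, and put $\bar x=\iota(x)$. By [9], $|K|$ is homotopy equivalent to $\mathcal M$ whenever $\varepsilon$ and $d_H(X,\mathcal M)/\varepsilon$ are small. Using the $\psi_x$ as barycentric coordinates gives a right homotopy inverse of $\iota$. Thus $\iota^*$ is a split injection between isomorphic finitely generated cohomology groups, and hence an isomorphism. We assume from now on that $[\alpha]=\iota^*a$.

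For a function $c$ on ordered $j$-simplices, with repeated vertices allowed, define
$$
\|c\|_s^s=\varepsilon^{-jm}\sum w_{x_0}\cdots w_{x_j}\,\big|\varepsilon^{-j}c(x_0,\dots,x_j)\big|^s .
$$
The underlying measure has bounded mass. Let $\langle\cdot,\cdot\rangle$ be the inner product for $s=2$.

For a $j$-form $\zeta$, let $I\zeta(\sigma)=\int_\sigma\iota^*\zeta$, so that $\delta I=Id$. Put
$$
\zeta^*(p)=\sup_{\mathcal M\cap B(p,5\varepsilon)}|\zeta|,\qquad \zeta^\sharp=\zeta^*+\varepsilon(\nabla\zeta)^* .
$$
On a simplex containing $x$ we have $|I\zeta|\le C\varepsilon^j\zeta^*(p)$ whenever $\chi_x(p)>0$. Hence
$$
\|I\zeta\|_s\le C\|\zeta^*\|_{L^s}.\tag{5}
$$

Given a harmonic connection and unit vectors $e_x\in L_{\bar x}$, we also apply $I$ to $L$-valued forms of degree at most one. Values are transported along the edge to its first vertex $x$ and expressed in $e_x$. A *transport cochain* is a real 1-cochain $f_0$ such that parallel transport along each edge sends $e_x$ to $e^{2\pi if_0(x,y)}e_y$. It satisfies $D_{f_0}IS=I\nabla S$ for every smooth section $S$.

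**Lemma 4.1 (Quadrature).** *There are constants $\kappa_j>0$, with $\kappa_0=1$, such that smooth $j$-forms, $j\le2$, satisfy*
$$
\Big|\langle I\xi,I\zeta\rangle-\kappa_j\int\langle\xi,\zeta\rangle\,d\mu\Big|\le C\eta\|\xi\|_{C^1}\|\zeta^\sharp\|_{L^1}.\tag{6}
$$
*If $j\in\{1,2\}$ and $\sigma$ is a $(j-1)$-simplex, then*
$$
\Big|\sum_{z:\ \sigma\cup\{z\}\in K}w_z\,I\xi(\sigma,z)\Big|\le C\eta\,\varepsilon^{m+j}\|\xi\|_{C^1}.\tag{7}
$$
*Both estimates also hold for $L$-valued forms with $j\le1$.*

*Proof.* Normalize $\|\xi\|_{C^1}=1$. Using a partition of unity at scale $\varepsilon$ with bounded overlap, we may assume that $\zeta$ is supported in $B(p,\varepsilon)$ and that $|\zeta|+\varepsilon|\nabla\zeta|\le1$. We must then bound the error in (6) by $C\eta\varepsilon^m$.

Use orthogonal projection onto $T_p\mathcal M$ as a chart. On the relevant ball, the metric is Euclidean up to $O(\varepsilon)$. In the $L$-valued case, use a radially parallel frame, in which transport along edges is $1+O(\varepsilon)$.

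Replace each weight $w_{x_l}$ by $\int\chi_{x_l}(q_l)\,d\mu(q_l)$, and let $t_l$ be the coordinate of $q_l$. In the chart, the parametrized simplex $\iota[x_0,\dots,x_j]$ is within $O(\eta\varepsilon)$ in $C^1$ of the affine simplex $[t]=[t_0,\dots,t_j]$. Therefore
$$
I\zeta=\int_{[t]}\zeta+O(\eta\varepsilon^j),\qquad I\xi=\int_{[t]}\xi(p)+O(\eta\varepsilon^j).
$$
The conditions $\operatorname{diam}\{x_l\}\le\varepsilon$ and $\operatorname{diam}\{t_l\}\le\varepsilon$ agree unless some distance $|t_l-t_{l'}|$ is within $C\eta\varepsilon$ of $\varepsilon$. Such tuples have relative measure $O(\eta)$. Up to $O(\eta\varepsilon^m)$, the pairing thus equals
$$
\varepsilon^{-jm-2j}\int_{\operatorname{diam}\{t_l\}\le\varepsilon}\Big(\int_{[t]}\xi(p)\Big)\overline{\Big(\int_{[t]}\zeta\Big)}\,dt_0\cdots dt_j .
$$
Substitute $t_l=t_0+\varepsilon v_l$ and integrate first over $t_0$. The result is
$$
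\frac1{(j!)^2}\int_{\operatorname{diam}\{0,v_1,\dots,v_j\}\le1}\xi(p)(v)\ \overline{\Big(\int\zeta\,dt\Big)(v)}\ dv .
$$
This is a positive definite $O(m)$-invariant pairing of the constant forms $\xi(p)$ and $\int\zeta\,dt$. It is therefore a multiple $\kappa_j$ of the standard one, which proves (6).

The same replacements turn the sum in (7), up to the stated error, into the integral of $\int_{[t]}\xi(p)$ over the last vertex. That vertex ranges over a ball or an intersection of two equal balls. Point reflection in the barycenter of the other vertices preserves this domain and negates the integrand, so the integral vanishes. ∎

### 4.2 Recovering the Connection

For a real 1-cochain $\beta$, we measure the local size of $\delta\beta$ by
$$
E(x,y)^2=\varepsilon^{-m}\sum_{z\sim x,y}w_z\,\delta\beta(x,y,z)^2,\qquad E(x)^2=\varepsilon^{-m}\sum_{y\sim x}w_yE(x,y)^2,
$$
$$
\mathcal E(p)^2=\varepsilon^{-m-4}\sum_{x\in B(p,20\varepsilon)}w_xE(x)^2 .
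$$
Then $\|\mathcal E\|_{L^2}\le C\|\delta\beta\|_2$ and $\sup\mathcal E\le\varepsilon^{-m/2}\|\delta\beta\|_2$.

**Lemma 4.2 (Smoothing a cochain).** *One can write $\beta=Ib+\delta\phi+\gamma$, where $b$ is a smooth 1-form and*
$$
|db|+\varepsilon|\nabla db|\le C\mathcal E(p)\quad\text{on }B(p,15\varepsilon),\tag{8}
$$
$$
|\gamma(x,y)|\le C\big(E(x,y)+E(x)+E(y)\big).\tag{9}
$$
*In particular, $\|\gamma\|_2\le C\varepsilon\|\delta\beta\|_2$.*

*Proof.* Let $b=\sum_{y,z}\beta(y,z)\psi_y\,d\psi_z$. Since $\sum\psi_x=1$ and $\sum d\psi_x=0$,
$$
db=\sum_{x,y,z}\delta\beta(x,y,z)\,\psi_x\,d\psi_y\wedge d\psi_z .
$$
Now (8) follows from (4) and the Cauchy–Schwarz inequality.

On $\mathcal M\cap B(x,0.8\varepsilon)$, define $\beta_x=\sum_z\beta(x,z)\psi_z$. There,
$$
b-d\beta_x=\sum_{y,z}\delta\beta(x,y,z)\,\psi_y\,d\psi_z=O\big(E(x)/\varepsilon\big).
$$
Let $q$ be the image under $\iota$ of the midpoint of an edge $xy$. Integrating over the two halves of the edge gives
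$$
Ib(x,y)=\beta_x(q)-\beta_x(\bar x)+\beta_y(\bar y)-\beta_y(q)+O\big(E(x)+E(y)\big).
$$
Moreover,
$$
\beta(x,y)-\beta_x(q)+\beta_y(q)=\sum_z\psi_z(q)\,\delta\beta(x,y,z)=O\big(E(x,y)\big).
$$
Taking $\phi(x)=-\beta_x(\bar x)$ gives (9). ∎

The next result links the integer cocycle to the smooth geometry.

**Theorem 4.3 (Least squares recovers a harmonic connection).** *For every minimizer $f$ of (2), there are a harmonic connection $\nabla$, unit vectors $e_x$, and a transport cochain $f_0$ such that $\theta=f-f_0$ satisfies $\|\theta\|_2\le C\eta$. If $m\le3$, then also*
$$
\|\theta\|_4\le C\eta,\qquad\max_{x\sim y}|\theta(x,y)|\le C\eta .
$$

*Proof.* **Step 1: a comparison cochain.** Start with any harmonic connection and a unit section of $\iota^*L$ over the 1-skeleton. Integrating the connection form along edges gives a transport cochain $f_1$. By Stokes' theorem, the value of $I\omega-\delta f_1$ on a triangle is the winding number of the section around its boundary, relative to a trivialization over the triangle. This is the obstruction cocycle, which represents $\iota^*c_1(L)=[\alpha]$. After adding an integer cochain to $f_1$, we have $\alpha+\delta f_1=I\omega$.

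Put $\beta=f-f_1$, so that $h=I\omega+\delta\beta$, and decompose $\beta$ by Lemma 4.2.

**Step 2: the curvature error.** Minimality gives $\langle h,\delta\beta\rangle=0$. Hence
$$
\|\delta\beta\|_2^2=-\langle I\omega,I\,db\rangle-\langle I\omega,\delta\gamma\rangle .
$$
Since $\omega$ is harmonic, $\int\langle\omega,db\rangle=0$. By (6) and (8), the first term is at most $C\eta\|\delta\beta\|_2$ in absolute value. By alternation and (7),
$$
|\langle I\omega,\delta\gamma\rangle|=3\varepsilon^{-2m-4}\Big|\sum_{x,y}w_xw_y\gamma(x,y)\sum_zw_zI\omega(x,y,z)\Big|\le C\eta\varepsilon^{-1}\|\gamma\|_1\le C\eta\|\delta\beta\|_2 .
$$
We conclude that
$$
\|\delta\beta\|_2\le C\eta,\qquad\|\gamma\|_2\le C\varepsilon\eta.\tag{10}
$$

**Step 3: choosing the gauge.** Write the Hodge decomposition as $b=d\phi'+b_0+b_1$, where $b_0$ is harmonic, $b_1=d^*\mathcal G\,db$, and $\mathcal G$ is the Green operator. Replacing $\nabla$ by $\nabla-2\pi ib_0$ adds $Ib_0$ to the transport cochain. Changing the phases of the $e_x$ adds an arbitrary coboundary. Hence
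$$
f_0=f_1+Ib_0+\delta(\phi+I\phi')
$$
is a transport cochain of a harmonic connection, and $\theta=Ib_1+\gamma$.

The operator $d^*\mathcal G$ is pseudodifferential of order $-1$, so its kernel is $O(|p-q|^{1-m})$. Splitting the integral at distance $10\varepsilon$ from $p$ and using (8) gives
$$
b_1^*(p)\le C\int(\varepsilon+|p-q|)^{1-m}\,\mathcal E(q)\,d\mu(q).
$$
This kernel is bounded in $L^1$ in each variable. Young's inequality, (5) and (10) give $\|Ib_1\|_2\le C\eta$, and thus $\|\theta\|_2\le C\eta$.

If $m\le3$, the kernel is also bounded in $L^{4/3}$, and its $L^2$ norm is $O(\varepsilon^{-1/2})$. Consequently $\|Ib_1\|_4\le C\eta$ and $\max|Ib_1|\le C\eta\varepsilon^{1/2}$.

**Step 4: individual edges.** Let $m\le3$ and $\tau=\eta\varepsilon^{2-m/2}$, so that $\varepsilon^2\le\tau\le\eta$. Write $h=h'+\delta\gamma$ with $h'=I(\omega+db)$. By (8) and (10), both $|h'|$ and $|I\omega|$ are at most $C\tau$. Any change of $\gamma$ gives a competitor in (2).

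First set $\gamma$ to zero on the edges at one vertex $x$. Only triangles containing $x$ are affected, and the new value on $(x,y,z)$ is $h'(x,y,z)+\gamma(y,z)$. Minimality yields
$$
\varepsilon^{-2m}\sum_{y,z}w_yw_z\,h(x,y,z)^2\le C\tau^2+2\varepsilon^{2-m}\|\gamma\|_2^2\le C\tau^2 .
$$
Since $\delta\beta=h-I\omega$, we get $E(x)\le C\tau$ for every $x$. Then (9) gives $\varepsilon^{-m}\sum_zw_z\gamma(x,z)^2\le C\tau^2$ for every $x$.

Next set $\gamma$ to zero on a single edge $xy$. Minimality now yields
$$
\varepsilon^{-m}\sum_zw_z\,h(x,y,z)^2\le C\tau^2+C\varepsilon^{-m}\sum_zw_z\big(\gamma(x,z)^2+\gamma(y,z)^2\big)\le C\tau^2 .
$$
Thus $E(x,y)\le C\tau$, and (9) gives $\max|\gamma|\le C\tau\le C\eta$. Finally, $\|\gamma\|_4^2\le\varepsilon^{-1}\max|\gamma|\,\|\gamma\|_2\le C\eta^2$. ∎

### 4.3 Recovering the Eigensections

Fix the objects given by Theorem 4.3. Write $D=D_f$, $D_0=D_{f_0}$ and $\|u\|_{1,s}=\|u\|_s+\|Du\|_s$. We multiply $\Delta_f$ and its eigenvalues by $2/(\kappa_1\varepsilon^{m+2})$, so that summation by parts reads
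$$
\kappa_1\langle\Delta_fv,u\rangle=\langle Dv,Du\rangle .
$$
We will use the pointwise inequalities
$$
|Du-D_0u|(x,y)\le2\pi|\theta(x,y)|\,|u(y)|,\qquad\big||u(y)|-|u(x)|\big|\le|Du(x,y)|.\tag{11}
$$

Extend $e_x$ to a local section $\tilde e_x$ by radial parallel transport, and put $Ju=\sum_z\psi_zu(z)\tilde e_z$. To compare functions on $X$ and $\mathcal M$, we use the measure $\tilde\mu$ on $X\times\mathcal M$ with density $\chi_x(p)$. Its marginals are $(1+O(\eta))w$ and $\mu$. Set $\tilde u(x,p)=u(x)\tilde e_x(p)$.

**Lemma 4.4 (Interpolation).** *For $s\in\{1,2\}$, each of*
$$
\|(Ju)^\sharp\|_{L^s},\qquad\|(\nabla Ju)^\sharp\|_{L^s},\qquad\varepsilon^{-1}\|u-IJu\|_s,\qquad\varepsilon^{-1}\|\tilde u-Ju\|_{L^s(\tilde\mu)}
$$
*is at most $C(\|u\|_s+\|D_0u\|_s)$. Moreover, $F=\sum_z\psi_z|u(z)|$ satisfies*
$$
\|F\|_{W^{1,2}}+\varepsilon^{-1}\big\||u|-F\big\|_{L^2(\tilde\mu)}\le C\|u\|_{1,2}.\tag{12}
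$$

*Proof.* The curvature is fixed, so the $\tilde e_z$ have uniformly bounded first and second covariant derivatives, and loops of length $O(\varepsilon)$ have holonomy $1+O(\varepsilon^2)$. On $B(x,\varepsilon/2)\cap\operatorname{supp}\psi_z$, it follows that
$$
|u(z)\tilde e_z-u(x)\tilde e_x|\le C\big(|D_0u(x,z)|+\varepsilon|u(x)|\big).
$$
Let $G(x)=|u(x)|+\varepsilon^{-m-1}\sum_{z\sim x}w_z|D_0u(x,z)|$. Using (4) and $\sum\psi_z=1$, we obtain
$$
\varepsilon^{-1}|Ju-u(x)\tilde e_x|+|Ju|+|\nabla Ju|+\varepsilon|\nabla^2Ju|\le CG(x)\quad\text{on }B(x,\varepsilon/2).
$$
Averaging over $x$ bounds $(Ju)^\sharp(p)$ and $(\nabla Ju)^\sharp(p)$ by $C\varepsilon^{-m}\sum_{x\in B(p,6\varepsilon)}w_xG(x)$. All four bounds now follow from $\|G\|_s\le C(\|u\|_s+\|D_0u\|_s)$. For (12), apply them to $|u|$ and the trivial bundle with its trivial connection, and use the second inequality in (11). ∎

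**Lemma 4.5 (Consistency).** *Let $s=2$, or let $s=4/3$ and $m\le3$. For every smooth section $S$ and every $u:X\to\mathbb C$,*
$$
|\langle\Delta_fIS-I\Delta S,u\rangle|\le C\eta\|S\|_{C^3}\|u\|_{1,s}.
$$

*Proof.* Normalize $\|S\|_{C^3}=\|u\|_{1,s}=1$. By (11), Hölder's inequality and Theorem 4.3, we have $\|(D-D_0)u\|_1\le C\eta$. Hence $\|D_0u\|_1\le C$. The same estimates give
$$
\langle DIS,Du\rangle-\langle D_0IS,D_0u\rangle=\langle(D-D_0)IS,Du\rangle+\langle I\nabla S,(D-D_0)u\rangle=O(\eta).
$$
Put $u'=u-IJu$. Lemma 4.4 gives $\|u'\|_1\le C\varepsilon$, and
$$
\langle D_0IS,D_0u\rangle=\langle I\nabla S,I\nabla Ju\rangle+\langle I\nabla S,D_0u'\rangle .
$$
Summation by parts and (7) show that the last term is
$$
-2\varepsilon^{-m-2}\sum_xw_x\overline{u'(x)}\sum_{y\sim x}w_y\,I\nabla S(x,y)=O(\eta).
$$
Applying (6) in degrees one and zero, together with Lemma 4.4, gives
$$
\langle I\nabla S,I\nabla Ju\rangle=\kappa_1\int\langle\Delta S,Ju\rangle\,d\mu+O(\eta)=\kappa_1\langle I\Delta S,u\rangle+O(\eta).
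$$
Since $\langle DIS,Du\rangle=\kappa_1\langle\Delta_fIS,u\rangle$, this proves the lemma. ∎

Smooth eigensections are thus approximate eigenvectors. We must also exclude additional small eigenvalues.

**Lemma 4.6 (No spurious eigenvalues).** *For fixed $j$, we have $\hat\lambda_j\ge\lambda_j-o(1)$ as $\eta\to0$, uniformly over all balanced inputs.*

*Proof.* Suppose that $\hat\lambda_j\le\lambda_j-c$ along a sequence with $\eta\to0$, where $c>0$. After gauge transformations and passage to a subsequence, the connections converge smoothly and $\hat\lambda_0,\dots,\hat\lambda_j$ converge.

Let $u$ be one of $u_0,\dots,u_j$. Then $\|u\|_{1,2}$ is bounded, and so is $\|D_0u\|_1$, as in the previous proof. By Lemma 4.4, $Ju$ is bounded in $W^{1,1}$. Along a further subsequence it converges in $L^1$ to a section $S$, and then $\|\tilde u-S\|_{L^1(\tilde\mu)}\to0$.

By (12) and the Sobolev inequality, $F$ is bounded in $L^s$ for some $s>2$. Since $|Ju|\le F$, we also have $S\in L^s$. In the inequality
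$$
|\tilde u-S|\le(F+|S|)+\big||u|-F\big|,
$$
the first term is bounded in $L^s$ and the second tends to zero in $L^2$. Interpolating between $L^1$ and $L^s$ for the function $\min(|\tilde u-S|,F+|S|)$ shows that $\|\tilde u-S\|_{L^2(\tilde\mu)}\to0$.

The $j+1$ limits are therefore orthonormal. Passing to the limit in Lemma 4.5, for each fixed smooth test section, shows that they are eigensections of the limiting connection with the limiting eigenvalues. That connection then has $j+1$ eigenvalues strictly below its own $\lambda_j$, a contradiction. ∎

**Theorem 4.7 (Convergence of eigenvectors).** *Suppose that $\lambda_k<\lambda_{k+1}$ for every harmonic connection on $L$. For small $\eta$, we have $\hat\lambda_k<\hat\lambda_{k+1}$, and the span of the first $k+1$ eigensections of $\nabla$ has an orthonormal basis $S_0,\dots,S_k$ with*
$$
\|u_l-IS_l\|_2\le C\eta .
$$
*If $m\le3$, then also $\max_X|u_l-IS_l|\le C\eta$.*

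*Proof.* **Step 1: the mean-square bound.** By compactness, the gap $\lambda_{k+1}-\lambda_k$ has a uniform positive lower bound. Lemma 4.6 then gives $\hat\lambda_{k+1}\ge\lambda_k+c$ for a constant $c>0$.

Let $T_0,\dots,T_k$ be orthonormal eigensections for $\lambda_0,\dots,\lambda_k$, and let $v_j$ be the component of $IT_j$ orthogonal to $u_0,\dots,u_k$. The gap and Lemma 4.5 give
$$
C^{-1}\|v_j\|_{1,2}^2\le\langle(\Delta_f-\lambda_j)v_j,v_j\rangle=\langle(\Delta_f-\lambda_j)IT_j,v_j\rangle\le C\eta\|v_j\|_{1,2}.
$$
Thus $\|v_j\|_2\le C\eta$. By (6), the $IT_j$ are orthonormal up to $O(\eta)$. The matrix $\Gamma_{jl}=\langle IT_j,u_l\rangle$ is therefore within $O(\eta)$ of a unitary matrix $R$. The sections $S_l=\sum_j\overline{R_{jl}}\,T_j$ satisfy the first bound.

Testing Lemma 4.5 against $u_l$ gives
$$
|\hat\lambda_l-\lambda_j|\,|\Gamma_{jl}|\le C\eta\big(1+\hat\lambda_l^{1/2}\big).
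$$
Each column of $\Gamma$ has an entry bounded away from zero. Hence $\hat\lambda_l\le\lambda_k+C\eta<\hat\lambda_{k+1}$ for $l\le k$. The same inequality now gives $\sup|\Delta S_l-\hat\lambda_lS_l|\le C\eta$.

**Step 2: truncation.** Let $m\le3$ and $v=u_l-IS_l$. Then
$$
\Delta_fv=\hat\lambda_lv+\hat\lambda_lIS_l-\Delta_fIS_l.\tag{13}
$$
By Step 1 and Lemma 4.5, every $\varphi:X\to\mathbb C$ satisfies
$$
|\langle\Delta_fv,\varphi\rangle|\le C\eta\big(\|\varphi\|_2+\|\varphi\|_{1,4/3}\big).
$$
We follow Stampacchia's method [17]. For $t\ge0$, take $\varphi=\varphi_t=(1-t/|v|)_+v$, with value zero where $v=0$. The map $z\mapsto(1-t/|z|)_+z$ is the identity minus the projection onto a disc, and it commutes with rotations. Hence $\operatorname{Re}(Dv\,\overline{D\varphi})\ge|D\varphi|^2$ on every edge. Since also $\|\varphi\|_2\le\|v\|_2\le C\eta$, we get
$$
\|\varphi\|_{1,2}^2\le C\eta\big(\|\varphi\|_2+\|\varphi\|_{1,4/3}\big).\tag{14}
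$$

Let $V(t)$ be the larger of $\varepsilon^3$ and the weight of $\{|v|>t\}$. It is bounded by a constant $V_0$. The edges meeting this set have measure at most $CV(t)$, so Hölder's inequality gives
$$
\|\varphi\|_{1,4/3}\le CV(t)^{1/4}\|\varphi\|_{1,2}.
$$
By (12), the embedding $W^{1,2}\subset L^6$, and Hölder's inequality on the support of $\varphi$,
$$
\|\varphi\|_2\le C\big(V(t)^{1/3}+\varepsilon\big)\|\varphi\|_{1,2}\le CV(t)^{1/3}\|\varphi\|_{1,2}.
$$
Combining these bounds with (14) gives $\|\varphi_t\|_2\le C\eta V(t)^{7/12}$. By Chebyshev's inequality, for $t'>t$,
$$
V(t')\le\max\big\{\varepsilon^3,\ C\eta^2(t'-t)^{-2}V(t)^{7/6}\big\}.
$$
Put $t_j=C_1\eta(1-2^{-j})$, with $C_1$ a large constant. Induction and the monotonicity of $V$ give $V(t_j)\le\max\{\varepsilon^3,2^{-12j}V_0\}$. Thus $V(C_1\eta)=\varepsilon^3$ and $\|\varphi_{C_1\eta}\|_2\le C\eta\varepsilon^{7/4}$.

**Step 3: individual vertices.** The weighted mean of $|v|$ over the neighbors of any vertex $x$ is now at most
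$$
C_1\eta+C\varepsilon^{-m/2}\|\varphi_{C_1\eta}\|_2\le C\eta .
$$
By the definition of $\Delta_f$, the value $|v(x)|$ exceeds this mean by at most $C\varepsilon^2|\Delta_fv(x)|$. Since $|DIS_l|\le C(\varepsilon+\max|\theta|)\le C\eta$, equation (13) gives
$$
\varepsilon^2|\Delta_fv(x)|\le C\varepsilon^2|v(x)|+C\eta .
$$
Absorbing the first term on the right proves $|v(x)|\le C\eta$. ∎

### 4.4 Recovering the Coordinates

We can now combine the discrete estimates with Theorem 2.1. Distances in $\mathbb{CP}^k$ are Fubini–Study distances.

**Theorem 4.8 (Spectral coordinates approximate holomorphic embeddings).** *Let $\mathcal M$, $a$ and $k$ be as in Theorem 2.1. There are $\eta_0,C>0$ with the following property. If $(X,w)$ is $\eta$-balanced at scale $\varepsilon$, with $\eta\le\eta_0$ and $[\alpha]=\iota^*a$, then one of the embeddings $\Psi$ of Theorem 2.1 satisfies*
$$
\sum_xw_x\operatorname{dist}\big(\Phi(x),\Psi(\bar x)\big)^2\le C\eta^2\sum_xw_x,
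$$
*with any undefined values of $\Phi$ assigned arbitrarily. If $\mathcal M$ is a surface, then $\Phi$ is defined everywhere,*
$$
\max_{x\in X}\operatorname{dist}\big(\Phi(x),\Psi(\bar x)\big)\le C\eta,
$$
*and the simplexwise interpolation of $\Phi$ represents $[\alpha]$.*

*Proof.* Theorem 2.1 supplies the gap required by Theorem 4.7. Let $S=(S_0,\dots,S_k)$ be the resulting basis, $\Psi=[S]$ and $u=(u_0,\dots,u_k)$. The function $|S|$ is positive, is independent of the orthonormal basis, and depends continuously on the connection. By compactness, it has a uniform positive lower bound. Hence
$$
\operatorname{dist}\big(\Phi(x),\Psi(\bar x)\big)\le C|u(x)-IS(x)| .
$$
Theorem 4.7 gives both estimates, and shows that $u$ has no zeros when $m=2$.

To interpolate, regard points of $\mathbb{CP}^k$ as rank-one projections, interpolate affinely on each simplex, and take the nearest point of $\mathbb{CP}^k$. The resulting map is well defined and lies within $C\eta$ of $\Psi\circ\iota$. The two maps are therefore homotopic, and $\Psi\circ\iota$ represents $\iota^*a=[\alpha]$. ∎

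In genus zero, the harmonic connection is unique up to gauge, so the limit does not depend on the sample.

**Theorem 4.9 (Density-robust conformal spherical coordinates).** *Let $\mathcal M\subset\mathbb R^N$ be a smooth surface diffeomorphic to $S^2$, and let $\varepsilon$ be sufficiently small. Consider either of the following inputs.*

1. *$X$ is any finite set with $d_H(X,\mathcal M)\le\varepsilon^3$, and $w$ solves (3).*
2. *$X$ and $w$ are as in Proposition 3.5, and $\varepsilon=n^{-1/4}\log^{3/8}n$.*

*Then $H^2(\mathrm{VR}_\varepsilon(X);\mathbb Z)\cong\mathbb Z$. For any cocycle $\alpha$ representing a generator, the spectral coordinate $\Phi:X\to S^2$ is defined everywhere, represents $[\alpha]$, and is determined by $(K,w,[\alpha])$ up to rotation. Moreover,*
$$
\min_{R\in O(3)}\ \max_{x\in X}\ |\Phi(x)-R\,\Psi_{\mathcal M}(\bar x)|\le C\varepsilon .
$$
*In the first case, the constants depend only on $\mathcal M$. In the second, they also depend on $\rho$, and the conclusions hold with probability at least $1-Cn^{-2}$.*

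*Proof.* By Proposition 3.4 or 3.5, the weights are $C\varepsilon$-balanced at scale $\varepsilon$. Section 4.1 shows that $\iota^*$ is an isomorphism. Thus $H^1(K;\mathbb R)=0$, and $[\alpha]=\iota^*a$, where $a$ has degree one for one of the two orientations. Apply Theorem 4.8 with $g=0$ and $\ell=k=1$. Uniqueness follows from Proposition 3.2 and the gap in Theorem 4.7. ∎

**Remark 4.10 (Why the target changes with the genus).** On a flat torus, no continuous map $\Psi$ to $S^2$ of nonzero degree is determined by the geometry up to $O(3)$. Otherwise every translation $t$ would give $\Psi(\cdot+t)=R_t\Psi$ for some $R_t\in O(3)$. Since $\Psi$ is onto, the $R_t$ would form an abelian group acting transitively on $S^2$. Each $R_t=R_{t/2}^2$ is a rotation and fixes a point. By commutativity and transitivity it fixes every point, which contradicts transitivity.

## 5 Conclusion

The harmonic 2-cocycle gives a spherical coordinate by linear algebra, and density weights enter its least-squares problem just as they do in degree one. On surfaces diffeomorphic to a sphere, the coordinate converges to a canonical conformal map, with an error controlled by the Hausdorff distance alone. On the round sphere, which is the setting of the experiments in [11], the limit is the ground-truth coordinate. Spherical and projective coordinates become a single construction that differs only in the number of eigenvectors retained.

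The results have several limitations. Our coordinate is not defined as a minimizer of the area energy of [14], and we prove nothing about those minimizers or their consensus in [11]. The guarantees require a small scale, the constants are not explicit, and we do not claim that the rates are optimal. We have not tested the method numerically. In positive genus, the flat part of the connection, and hence the embedding obtained, depends on the chosen solution $f$ of (2). Finally, in dimensions above three we prove only mean-square convergence. Uniform convergence there would follow the same route if the connection error $\theta$ could be bounded pointwise and in $L^s$ for some $s>m$.

## References

[1] D. Burago, S. Ivanov, Y. Kurylev and J. Lu. Approximations of the connection Laplacian spectra. arXiv:2012.09997.

[2] G. P.-T. Choi, K. T. Ho and L. M. Lui. Spherical conformal parameterization of genus-0 point clouds for meshing. arXiv:1508.07569.

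[3] V. de Silva, D. Morozov and M. Vejdemo-Johansson. Persistent cohomology and circular coordinates. *Discrete Comput. Geom.* 45 (2011).

[4] J. Dodziuk. Finite-difference approach to the Hodge theory of harmonic forms. *Amer. J. Math.* 98 (1976).

[5] N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs towards the Laplace–Beltrami operator. arXiv:1801.10108.

[6] P. Griffiths and J. Harris. *Principles of Algebraic Geometry*. Wiley, 1978.

[7] F. Knöppel and U. Pinkall. Complex line bundles over simplicial complexes and their applications. In *Advances in Discrete Differential Geometry*, Springer, 2016.

[8] D. Lee and K. Maggs. The geometry of cochains on sampled Vietoris–Rips complexes. arXiv:2608.11137.

[9] S. Majhi. Demystifying Latschev's theorem: manifold reconstruction from noisy data. *Symposium on Computational Geometry*, 2024.

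[10] T. Mantuano. Discretization of Riemannian manifolds applied to the Hodge Laplacian. arXiv:math/0609599.

[11] N. Nordwald, I. García-Redondo and A. Monod. Density-robust spherical coordinates from persistent cohomology. arXiv:2607.24650.

[12] T. Paik and J. Park. Circular coordinates for density-robust analysis. arXiv:2301.12742.

[13] J. A. Perea. Multiscale projective coordinates via persistent cohomology of sparse filtrations. *Discrete Comput. Geom.* 59 (2018).

[14] N. C. Schonsheck and S. C. Schonsheck. Spherical coordinates from persistent cohomology. arXiv:2209.02791.

[15] A. Singer and H.-T. Wu. Spectral convergence of the connection Laplacian from random samples. arXiv:1306.1587.

[16] A. Singer, Z. Zhao, Y. Shkolnisky and R. Hadani. Viewing angle classification of cryo-electron microscopy images using eigenvectors. *SIAM J. Imaging Sci.* 4 (2011).

[17] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15 (1965).

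[18] C. Tejero Prieto. Holomorphic spectral geometry of magnetic Schrödinger operators on Riemann surfaces. *Differential Geom. Appl.* 24 (2006).

[19] T. X. Xiao and J. A. Perea. From persistent cohomology to maps into arbitrary Eilenberg–MacLane spaces. arXiv:2611.23659.
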